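\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\M}{\mathbf{M}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cset}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Noisy Matrix Completion with a Budget of Full Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-pass completion of an $m\times n$ matrix whose columns are unit vectors from a $\mu$-incoherent subspace of dimension $r$, each perturbed by arbitrary noise of norm at most $\epsilon$. The algorithm sees $d$ random entries of every column and may observe $K$ columns in full. Earlier work states an error of order $\frac md\sqrt{r\epsilon}$ per column, with $d$ growing linearly in $m$. For every $K\ge r$ we obtain error $O\big((\sqrt r\epsilon)^{1-(r-1)/K}\big)$ from $d=O(\mu r\log n)$ entries. A larger sample, still independent of $m$, reduces the error to $O(\epsilon^{1-(r-1)/K})$. We prove that both rates are optimal up to constant factors, the first when $K$ is polynomial in $r$. In particular, $r$ full columns allow error $\Theta(\epsilon^{1/r})$ and no better, so the earlier guarantees need correction.
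\end{abstract}

\section{Introduction}

Matrix completion asks for a low-rank matrix given a small part of its entries. In the passive version the entries are drawn at random in advance. Cand\`es and Recht \cite{cr} showed that nuclear norm minimization then recovers the matrix. Their sample bound was reduced in \cite{ct,recht} and recently in \cite{hariri,yan}, and Cand\`es and Plan \cite{cp} treated bounded noise. This theory assumes that both the row space and the column space are incoherent.

Adaptive sampling removes the assumption on the rows. Krishnamurthy and Singh \cite{ks13,ks14} process one column at a time. A few random entries test whether the column is explained by the columns stored so far, and a column that fails the test is observed in full. Balcan and Zhang \cite{bz} considered this scheme when each column carries noise of norm at most $\epsilon$. They state that $k\le r$ full columns give error $O(\frac md\sqrt{k\epsilon})$ in every column. Ramazanli \cite{ram} states the same error with a smaller sample size $d$, chosen from a running estimate of a subspace angle. These two papers are the closest to ours, and we know of no later published improvement in their model.

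We treat the number $K$ of full columns as a resource and ask what accuracy it buys. The exponent of $\epsilon$ turns out to be exactly $1-(r-1)/K$, and no factor $m/d$ is needed. The sample size decides whether the noise acts at level $\sqrt r\epsilon$ or at level $\epsilon$. We prove the upper bound with a new algorithm, and the lower bounds hold for all algorithms in the model.

Several of our ideas come from problems in which the residual of a new vector can be evaluated. DeVore, Petrova and Wojtaszczyk \cite{dpw} used determinants to show that $K$ greedily chosen vectors approximate a subset of the unit ball to within $\sqrt2\,\epsilon^{1-r/K}$, if the set lies within $\epsilon$ of an $r$-dimensional space. Cao, Liu and Vempala \cite{clv} used volume growth in lifelong learning to obtain roughly $r\log(1/\epsilon)$ features at a loss of $\sqrt r$ in accuracy. They also used a semidefinite relaxation of projectors. Online ellipsoids with determinant potentials appear in \cite{wy,mmo}. In matrix completion the residual cannot be evaluated, and it may sit on rows that the sample misses. We handle this by building incoherence into the ellipsoid. Our second lower bound measures what such hidden residuals cost.

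\section{Preliminaries}

We write $\M_{:t}$ for the $t$-th column of $\M$, $e_i$ for the standard basis vectors, and $\Proj_\U$ for the orthogonal projector onto a subspace $\U$. The symbol $\|\cdot\|$ means the Euclidean or the operator norm, and $\preceq$ is the semidefinite order. Logarithms are natural. The letters $c,C$ denote positive absolute constants, which we have not optimized.

The vector $[x]_h$ is $x$ with every coordinate clipped to $[-h,h]$. For a list $\Omega$ of indices in $[m]$, counted with repetition, put
\[
\|x\|_\Omega^2=\frac{m}{|\Omega|}\sum_{i\in\Omega}x_i^2 .
\]

\noindent\textit{Definition.} The coherence of an $r$-dimensional subspace $\U\subseteq\R^m$ is $\mu(\U)=\frac mr\max_i\|\Proj_\U e_i\|^2$.

\medskip
We abbreviate $\nu=\mu r/m$. If $\mu(\U)\le\mu$, then
\begin{equation}\label{eq:flat}
\|u\|_\infty\le\sqrt\nu\,\|u\|\qquad\text{for all }u\in\U .
\end{equation}
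We use the sampling oracle of \cite{bz,ram}, with an explicit budget.

\medskip
\noindent\textit{Definition.} A \emph{$(d,K)$-algorithm} processes the columns in order. In each column it sees $d$ entries, at positions drawn independently and uniformly. It may then observe the whole column, but it may do so at most $K$ times in total. It outputs an estimate $\widetilde\M_{:t}$ before the next column arrives.

\section{Main Results}

Let $1\le r\le\min\{K,n\}$ and $\epsilon,\delta\in(0,\frac12]$. An \emph{instance} is a decomposition, fixed before any sample is drawn,
\[
\M=\Lm+\zeta,\qquad \Lm_{:t}\in\U,\qquad\|\Lm_{:t}\|=1,\qquad\|\zeta_{:t}\|\le\epsilon\qquad(t\in[n]),
\]
where $\dim\U=r$ and $\mu(\U)\le\mu$. The algorithm knows $r$, $\mu$ and $\epsilon$. Its \emph{error} is $\max_t\|\widetilde\M_{:t}-\Lm_{:t}\|$. The two budgets enter our bounds through
\[
\alpha=1-\frac{r-1}{K},\qquad\omega=\sqrt{\frac{\mu r\log(2n/\delta)}{d}} .
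\]
The table compares four cases of Theorem~\ref{thm:upper} with the earlier statements. Constants are omitted, and $k\le r$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
 & full columns & entries per column & error\\
\hline
stated in \cite{bz} & $r$ & $(\mu r+mk\epsilon)\log^2\frac n\delta$ & $\frac md\sqrt{k\epsilon}$\\
stated in \cite{ram} & $r$ & $\mu r\log^2\frac1\delta+mk\epsilon\log\frac r\delta$ (worst case) & $\frac md\sqrt{k\epsilon}$\\
\hline
Theorem~\ref{thm:upper} & $r$ & $\mu r\log\frac n\delta$ & $\epsilon^{1/r}$\\
 & $2r-2$ & $\mu r\log\frac n\delta$ & $r^{1/4}\sqrt\epsilon$\\
 & $r\log\frac1\epsilon$ & $\mu r\log\frac n\delta$ & $\sqrt r\,\epsilon$\\
 & $r\log\frac1\epsilon$ & $\epsilon^{-2}\mu r\log\frac n\delta$ & $\epsilon$\\
\hline
\end{tabular}
\end{center}

Our algorithm works with the clipped columns $y_t=[\M_{:t}]_{\sqrt\nu}$. By \eqref{eq:flat} they satisfy $\|y_t-\Lm_{:t}\|\le\epsilon$. Put $\bar\omega=1000\,\omega$, assume $\bar\omega\le1$, and set
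\begin{equation}\label{eq:par}
\tau=30\min\big\{(\sqrt r\epsilon)^\alpha,\max\{\epsilon^\alpha,\bar\omega\}\big\},\qquad
h=\frac{100\sqrt\nu\,\tau}{\bar\omega},\qquad
\sigma=\begin{cases}\sqrt r\epsilon&\text{if }(\sqrt r\epsilon)^\alpha<\bar\omega,\\ \epsilon&\text{otherwise.}\end{cases}
\end{equation}
Then $\epsilon\le\sigma\le1$, $\tau\ge30\sigma^\alpha$ and $h\ge100\sqrt\nu\tau$. A set $S$ of stored columns is summarized by the following convex program in symmetric $m\times m$ matrices $Q,X$:
\begin{equation}\label{eq:prog}
\begin{aligned}
\text{maximize}\quad&F(Q)=\log\det Q-\tr(Q-I)\\
\text{subject to}\quad&0\preceq X\preceq I,\qquad\tr X\le r,\qquad X_{ii}\le\nu\quad(i\in[m]),\\
&Q\succeq I-X,\qquad y^\top Qy\le4\sigma^2\quad(y\in S).
\end{aligned}
\end{equation}
From an optimal pair we form a subspace and a convex set,
\begin{align*}
\V&=\text{span of the eigenvectors of $X$ with eigenvalue at least }\tfrac12,\\
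\Cset&=\{x\in\R^m:\ x^\top Qx\le\tau^2,\ \|x\|_\infty\le\sqrt\nu\}.
\end{align*}
A new column is fitted in $\V$ with the Huber loss \cite{huber}, given by $\rho_h(z)=z^2/2$ for $|z|\le h$ and $\rho_h(z)=h|z|-h^2/2$ otherwise. The fit is projected onto $\Cset$ and tested on a second sample. Every step is a convex problem, which we assume is solved exactly. Program \eqref{eq:prog} costs more than the orthogonalization in \cite{bz,ram}, but it is solved at most $K$ times.

\begin{algorithm}[ht]
\caption*{\textbf{LREBF:} Low-rank estimation with a budget of full columns.}
\textbf{Input:} $d$, $K$, and the parameters \eqref{eq:par}.\\
\textbf{Initialize:} Observe column 1 in full. Set $\widetilde\M_{:1}=y_1$ and $S=\{y_1\}$. Compute $\V$ and $\Cset$ from \eqref{eq:prog}.
\begin{algorithmic}[1]
\FOR{$t=2,\dots,n$}
\STATE Draw independent lists $\Omega,\Omega'$ of $\lfloor d/2\rfloor$ uniform indices each.
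\STATE Let $v$ minimize $\sum_{i\in\Omega}\rho_h\big((y_t-v)_i\big)$ over $\V$, and let $\hat y$ be the point of $\Cset$ nearest to $v$.
\IF{$\|[y_t-\hat y]_h\|_{\Omega'}>15\tau$ and fewer than $K$ columns have been observed in full}
\STATE Observe column $t$ in full. Set $\widetilde\M_{:t}=y_t$, add $y_t$ to $S$, and recompute $\V$ and $\Cset$.
\ELSE
\STATE Set $\widetilde\M_{:t}=\hat y$.
\ENDIF
\ENDFOR
\end{algorithmic}
\textbf{Output:} $\widetilde\M$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\ge r$ and $d\ge10^6\mu r\log(2n/\delta)$. Then $\mathbf{LREBF}$ is a $(d,K)$-algorithm, and on every instance, with probability at least $1-\delta$,
\[
\max_{t\in[n]}\|\widetilde\M_{:t}-\Lm_{:t}\|\le C\min\big\{(\sqrt r\epsilon)^\alpha,\ \epsilon^\alpha+\omega\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $2\le r\le K<n$ and $d\le m/16$, and fix any randomized $(d,K)$-algorithm.
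\begin{enumerate}
\item[(a)] Suppose $\mu\ge4$ and $m\ge CK\log K$. On some instance the error is at least $\epsilon^\alpha/3$ with probability at least $3/8$. This holds even if the algorithm chooses its $d$ entries adaptively and is shown each column after estimating it.
\item[(b)] Suppose $\mu\ge17$, $\delta\le(3n)^{-2}$ and $\omega\le1$. On some instance, with probability greater than $\delta$, the error is at least
\[
c\,\frac{\log r}{\log K}\,\min\big\{\omega,\ \omega^{1-\alpha}(\sqrt r\epsilon)^\alpha\big\}.
\]
\end{enumerate}
\end{theorem}

Assume the hypotheses of both theorems, and let $K$ be at most a fixed power of $r$. The best error that can be guaranteed with probability $1-\delta$ is then
\[
\begin{array}{ll}
\Theta\big((\sqrt r\epsilon)^{1-(r-1)/K}\big)&\text{for every such $K$, if }d=\Theta\big(\mu r\log\frac n\delta\big),\\[1ex]
\Theta\big(\epsilon^{1-(r-1)/K}\big)&\text{for every such $K$, if }d\ge\epsilon^{-2\alpha}\mu r\log\frac{2n}\delta,\\[1ex]
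\Theta\big(\epsilon+\min\{\sqrt r\epsilon,\omega\}\big)&\text{for every such $d$, if }K\ge r\log\frac1\epsilon .
\end{array}
\]
The second line uses only part (a), so it does not require $K$ to be polynomial in $r$. For the third, note that $x^\alpha=\Theta(x)$ on $[\epsilon,1]$. For other pairs $(d,K)$ the two theorems may differ by a factor $O(\min\{\omega^{\alpha-1},r^{\alpha/2}\})$. We leave this factor open.

Part (a) shows that the first two rows of the table cannot hold as stated when $r\ge3$. Fix $n>r$, a small $\delta$ and a large $m$, and let $\epsilon\to0$. Both \cite[Theorem~1]{bz} and \cite[Theorem~1 with Lemma~2]{ram} then assert error $O(\sqrt\epsilon)$ with $r$ full columns and $d\le m/16$, whereas error $\epsilon^{1/r}/3$ is unavoidable. Both proofs infer that the noisy span is within angle $O(\sqrt{k\epsilon})$ of the clean span, because each stored vector makes an angle of order $\sqrt{k\epsilon}$ with the span of its predecessors. To see that this inference fails, let $\gamma=A\sqrt\epsilon$ for a large constant $A$. Take the directions $e_1$, $e_1+\gamma e_2$, $e_2+\gamma e_3$, and perturb the first to $e_1+\epsilon e_4$. The successive angles are about $\gamma$. Yet the noisy span contains $\gamma^2e_3+\epsilon e_4$, whose angle with the clean span is $\arctan(A^{-2})$ for every $\epsilon$.

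\medskip
To prove Theorem~\ref{thm:upper} we first count the stored columns and then bound the error. The count is a determinant argument in the spirit of \cite{dpw,clv,wy}. We run it through the Pythagorean inequality for Bregman projections, which accommodates the incoherence constraints. Supporting lemmas are collected at the end.

\begin{lemma}\label{lem:count}
Program \eqref{eq:prog} has an optimal solution with $Q\succ0$. Suppose $S$ starts with one clipped column, and each clipped column added later lies outside the current set $\Cset$. Then at most $K-1$ additions are possible.
\end{lemma}

\begin{proof}
Each clipped column has $\frac12\le\|y\|\le\frac32$ and $\|(I-\Proj_\U)y\|\le\epsilon\le\sigma$. Hence $X=\Proj_\U$ and $Q_*=I-\Proj_\U+\sigma^2\Proj_\U$ are always feasible, and $F(Q_*)\ge r\log\sigma^2$. The superlevel sets of $F$ are compact subsets of the positive definite cone, so an optimum $Q\succ0$ exists. By convexity it satisfies
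\begin{equation}\label{eq:opt}
\tr\big((Q^{-1}-I)(Q'-Q)\big)\le0\qquad\text{for every feasible }(Q',X').
\end{equation}

Let $Q'$ be the optimum after a column $y$ is added. It is feasible for the old program. Let $\lambda_i$ be the eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$. By \eqref{eq:opt},
\[
F(Q')-F(Q)\le\log\det(Q^{-1}Q')-\tr\big(Q^{-1}(Q'-Q)\big)=\sum_i(\log\lambda_i-\lambda_i+1).
\]
Every summand is nonpositive, and $\min_i\lambda_i\le y^\top Q'y/y^\top Qy\le4\sigma^2/y^\top Qy$. So the addition multiplies the optimal value of $e^F$ by at most $4e\sigma^2/y^\top Qy$.

For $S=\emptyset$ the optimum is $Q=I$, with $e^F=1$. The first column has $y^\top Qy\ge\frac14$. Each later one has $y^\top Qy>\tau^2$, because $\|y\|_\infty\le\sqrt\nu$ and $y\notin\Cset$. After $K$ additions we would have
\[
\sigma^{2r}\le16e\sigma^2\Big(\frac{4e\sigma^2}{\tau^2}\Big)^K .
\]
This gives $\tau\le8e\sigma^\alpha$, contradicting $\tau\ge30\sigma^\alpha$.
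\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both budgets hold by construction. Consider a column $t\ge2$, condition on the past, and write $f=y_t-\hat y$. We apply Lemma~\ref{lem:huber} to $\Omega$, and then Lemma~\ref{lem:norm} to $\Omega'$ given $\Omega$. With probability at least $1-\delta/n$,
\begin{equation}\label{eq:good}
\|v-y_t\|\le14\tau\ \text{ if }y_t\in\Cset,\qquad\text{and}\qquad\Big|\,\|[f]_h\|_{\Omega'}-\|[f]_h\|\,\Big|\le\frac\tau2 .
\end{equation}
By a union bound we may assume \eqref{eq:good} for all $t$.

Say that column $t$ \emph{passes} if $\|[f]_h\|_{\Omega'}\le15\tau$. If $y_t\in\Cset$, projection onto $\Cset$ does not increase the distance to $y_t$. Then $\|f\|\le14\tau$ and the column passes. So every column that does not pass lies outside $\Cset$. By Lemma~\ref{lem:count}, no such column arrives once $K$ columns are stored. Thus every column either is observed in full, with error at most $\epsilon$, or passes, in which case
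\begin{equation}\label{eq:pass}
\|[f]_h\|\le16\tau .
\end{equation}
It remains to remove the clipping from \eqref{eq:pass}.

If $(\sqrt r\epsilon)^\alpha\ge\bar\omega$, then $\tau\ge30\bar\omega$, so $h\ge2\sqrt\nu\ge\|f\|_\infty$. The clipping is inactive and $\|f\|\le16\tau$.

Otherwise $\sigma=\sqrt r\epsilon$. Write $f=u+\xi$ with $u\in\U$ and $\xi\perp\U$. Since $\hat y\in\Cset$, Lemma~\ref{lem:cert} gives $\|\xi\|\le\epsilon+\sqrt2\tau\le2\tau$. Let $\lambda=\min\{1,100\tau/\|u\|\}$. By \eqref{eq:flat}, $\|\lambda u\|_\infty\le h$, and therefore
\[
|[f_i]_h|\ge|[\lambda f_i]_h|\ge\lambda|u_i|-|\xi_i|\qquad(i\in[m]).
\]
With \eqref{eq:pass} this gives $\lambda\|u\|\le18\tau$. Hence $\lambda=1$ and $\|f\|\le20\tau$.

In both cases $\|\hat y-\Lm_{:t}\|\le20\tau+\epsilon\le21\tau$, and \eqref{eq:par} gives the stated bound.
\end{proof}

Each lower bound presents $K+1$ columns, none of which can safely be skipped. We number them $0,\dots,K$ and fill the rest of the matrix with copies of the last one. Put $p=r-1$, so that $\alpha=1-p/K$.

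\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
First let $\U$ be spanned by the indicators of $r$ disjoint sets of $\lfloor m/r\rfloor$ rows, so that $\mu(\U)\le2$. Take orthonormal $g,g'\in\U$. The observed column $\sqrt{1-\epsilon^2}\,g$ is consistent with both clean columns $\sqrt{1-\epsilon^2}\,g\pm\epsilon g'$. For one of them the error is at least $\epsilon$ with probability at least $\frac12$. We may therefore assume $\epsilon^\alpha\ge3\epsilon$.

Lemma~\ref{lem:gmd} gives an upper triangular $T\in\R^{K\times K}$ with all diagonal entries equal to $\epsilon^\alpha$, whose singular values are $1$ ($p$ times) and $\epsilon$ ($K-p$ times). Let $T_p$ be its best rank-$p$ approximation, so that $\|T_p\|=1$ and $\|T-T_p\|=\epsilon$. In $\R^{K+1}$, with coordinates $0,\dots,K$, define $a_0=b_0=e_0$ and
\[
a_t=\Big(\sqrt{1-\|T_pe_t\|^2},\ T_pe_t\Big),\qquad b_t=\Big(\sqrt{1-\|T_pe_t\|^2},\ Te_t\Big)\qquad(1\le t\le K).
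\]
The $a_t$ are unit vectors spanning an $r$-dimensional space $\U_0$, and $\|a_t-b_t\|\le\epsilon$. The vector $b_t$ is supported on coordinates $0,\dots,t$, and its coordinate $t$ is at least $\epsilon^\alpha$.

Let $\pi_t=\|\Proj_{\U_0}e_t\|^2$, so that $\sum_t\pi_t=r$. Choose uniformly random disjoint sets $S_0,\dots,S_K\subset[m]$ of sizes
\[
k_t=\Big\lceil\frac{m\pi_t}{4r}+\frac m{8(K+1)}\Big\rceil .
\]
These sizes sum to at most $m/2$. Let $g_t$ have independent uniform entries $\pm k_t^{-1/2}$ on $S_t$ and zeros elsewhere. The matrix $G=(g_0,\dots,g_K)$ has orthonormal columns. Set $\Lm_{:t}=Ga_t$, $\M_{:t}=Gb_t$ and $\U=G\U_0$. For $i\in S_t$ we have $\|\Proj_\U e_i\|^2=\pi_t/k_t\le4r/m$, and $\U$ vanishes on the other rows. So this is an instance.

The observed columns before $t$ depend only on $g_0,\dots,g_{t-1}$. Given these vectors, $S_t$ is a uniform subset of at least $m/2$ unused rows. After any number of queries, its undiscovered part is uniform among the unused rows not yet queried. So $d$ adaptive queries find, in distribution, no more of $S_t$ than $d$ fixed unused rows contain. They find at least half of $S_t$ with probability at most $2^{k_t}(2d/m)^{k_t/2}\le2^{-k_t/2}$. Since $m\ge CK\log K$, with probability at least $\frac34$ this happens for no $t$.

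Let $t\le K$ be the first column not observed in full. Condition on $t$, the coins of the algorithm, $g_0,\dots,g_{t-1}$, $S_t$ and the queried signs of $g_t$. This fixes $\widetilde\M_{:t}$ and leaves the other signs of $g_t$ uniform. If fewer than half of the signs were queried, flipping all the others moves $\M_{:t}$ by at least $\sqrt2\,\epsilon^\alpha$. Hence, with probability at least $\frac34\cdot\frac12$,
\[
\|\widetilde\M_{:t}-\Lm_{:t}\|\ge\|\widetilde\M_{:t}-\M_{:t}\|-\epsilon\ge\epsilon^\alpha/\sqrt2-\epsilon\ge\epsilon^\alpha/3 .
\]
Averaging over $G$ gives a fixed instance with this property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We start from a noiseless instance and tilt its subspace on a few hidden rows. The tilt stays below the noise level in the earlier columns and is large in a skipped column.

Put $\Lambda=\log(1/\delta)$. The hypotheses give $\Lambda\ge4$, $\log(2n/\delta)\le\frac32\Lambda$ and $\mu r\Lambda\le d\le m/16$. Define
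\[
N=\Big\lceil\frac{16m}{\mu r}\Big\rceil\le\frac{17m}{\mu r},\qquad k=2\Big\lfloor\frac{m\Lambda}{20d}\Big\rfloor\in\Big[\frac{m\Lambda}{20d},\frac{m\Lambda}{10d}\Big],\qquad\kappa=\sqrt{k/N}.
\]
Then $rN\le m$, $k\le N/2$ and $\kappa^2\ge\omega^2/510$. Take $x_t,w_t\in\R^p$ from Lemma~\ref{lem:hard} with $\eta=\epsilon/\kappa$. In $\R^r$, with coordinates $0,\dots,p$, let $\bar x_0=e_0$, $\bar w_0=\frac\kappa2e_0$ and
\[
\bar x_t=\Big(\sqrt{1-\|x_t\|^2/4},\ x_t/2\Big),\qquad\bar w_t=\frac\kappa2(0,w_t)\qquad(1\le t\le K).
\]
Each $\bar x_t$ is a unit vector with $(\bar x_t)_0\ge\frac12$. Also $\|\bar w_t\|\le\kappa/2$, and $|\langle\bar w_t,\bar x_u\rangle|\le\epsilon/4$ for $u<t$. Put $\gamma_t=\langle\bar w_t,\bar x_t\rangle$ and $\gamma=\min_t\gamma_t$. Lemma~\ref{lem:hard} gives
\[
\gamma\ge c\,\frac{\log r}{\log K}\min\big\{\kappa,\ \kappa^{1-\alpha}(\sqrt p\,\epsilon)^\alpha\big\}.
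\]
Since $\kappa\ge\omega/23$ and $p\ge r/2$, it suffices to rule out an algorithm whose error is below $\gamma/2$ with probability at least $1-\delta$ on every instance.

\emph{The base instance.} Let $\Phi\in\R^{m\times r}$ have as columns the normalized indicators of disjoint sets $R_0,\dots,R_p$ of $N$ rows each. Take $\M_{:t}=\Lm_{:t}=\Phi\bar x_t$. This is an instance because $1/N\le\nu$.

\emph{The tilted instances.} Fix $t$ and a set $Z\subset R_0$ of size $k$. Let $z_1$ be the normalized indicator of $Z$, and let $z_2$ be $z_1$ with half of its nonzero entries negated. Set
\[
z=-\varrho z_1+\sqrt{1-\varrho^2}\,z_2,\qquad\varrho=\frac{\gamma_t}{2\kappa(\bar x_t)_0}\le\frac12,\qquad\Phi'=\Phi+z\bar w_t^\top .
\]
Then $\|z\|=1$, $\|z\|_\infty\le\sqrt{2/k}$ and $\langle z,\Phi\bar x_t\rangle=-\gamma_t/2$. The last identity shows that $\Phi'\bar x_t=\Phi\bar x_t+\gamma_tz$ is a unit vector. The singular values of $\Phi'$ are at least $\frac12$ and its rows have norm at most $2/\sqrt N$. So its range $\U'$ has dimension $r$ and $\|\Proj_{\U'}e_i\|^2\le16/N\le\nu$.

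For $u<t$ we have $\|\Phi'\bar x_u-\Phi\bar x_u\|\le\epsilon/4$, so the normalization of $\Phi'\bar x_u$ is within $\epsilon/2$ of $\Phi\bar x_u$. We therefore obtain an instance with subspace $\U'$ whose observed columns before $t$ are those of the base instance, and whose columns from $t$ on equal $\Phi'\bar x_t$ without noise. Its column $t$ differs from the base column only on $Z$, and by a vector of norm $\gamma_t$.

\emph{The algorithm misses the tilt.} The expected number of draws in $R_0$ per column is $dN/m\ge16\Lambda$. By Chernoff's bound, more than $2dN/m$ draws fall there with probability at most $\delta^5$. On the base instance, let $A_t$ be the event that column $t$ is not observed in full, is estimated with error below $\gamma/2$, and has at most $2dN/m$ draws in $R_0$. One of $A_0,\dots,A_K$ occurs with probability at least $1-\delta-n\delta^5\ge\frac12$. So $\Pr(A_t)\ge1/(2n)$ for some $t$.

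Draw $Z$ uniformly and independently of the run. Given a run in $A_t$, the set $Z$ avoids the sample of column $t$ with probability at least
\[
\Big(1-\frac{2dN/m}{N-k}\Big)^k\ge\Big(1-\frac{4d}m\Big)^k\ge e^{-5kd/m}\ge\sqrt\delta .
\]
Hence for some fixed $Z$, with probability at least $\sqrt\delta/(2n)>\delta$, the event $A_t$ occurs and the sample of column $t$ avoids $Z$. With the same coins and sample positions, the algorithm then outputs the same $\widetilde\M_{:t}$ on the tilted instance. There its error exceeds $\gamma_t-\gamma/2\ge\gamma/2$, a contradiction.
\end{proof}

We now prove the supporting lemmas. The first is a variant of the optimality argument behind John's theorem \cite{john}.

\begin{lemma}\label{lem:cert}
If $\sigma=\sqrt r\epsilon$, the optimum of \eqref{eq:prog} satisfies $\|(I-\Proj_\U)x\|^2\le2x^\top Qx$ for all $x\in\R^m$.
\end{lemma}

\begin{proof}
Let $P=I-\Proj_\U$, and let $z$ be a unit vector orthogonal to $\U$. The pair $Q'=P+rzz^\top$, $X'=\Proj_\U$ is feasible, since $y^\top Q'y\le(1+r)\epsilon^2\le4\sigma^2$ for $y\in S$. Expanding \eqref{eq:opt} gives
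\[
0\ge\tr\big(P(Q^{-1}+Q-2I)\big)+\tr(\Proj_\U Q)-r+r(z^\top Q^{-1}z-1).
\]
Both traces are nonnegative, so $z^\top Q^{-1}z\le2$. By Cauchy--Schwarz, $\langle z,x\rangle^2\le2x^\top Qx$. Now maximize over $z$.
\end{proof}

\begin{lemma}\label{lem:norm}
Fix $f\in\R^m$ with $\|f\|_\infty\le h$, and let $\Omega$ be a list of $\lfloor d/2\rfloor$ independent uniform indices. With probability at least $1-\delta/(4n)$, we have $\big|\|f\|_\Omega-\|f\|\big|\le\tau/2$.
\end{lemma}

\begin{proof}
The variable $\|f\|_\Omega^2$ has mean $\|f\|^2$. It is a sum of independent terms in $[0,B]$, where $B=3mh^2/d=0.03\,\tau^2/\log(2n/\delta)$. Put $s=\log(8n/\delta)\le2\log(2n/\delta)$, so that $Bs\le\tau^2/16$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
\[
\big|\|f\|_\Omega^2-\|f\|^2\big|\le\sqrt{2Bs}\,\|f\|+\tfrac23Bs\le0.36\,\tau\|f\|+\tau^2/24 .
\]
If $\|f\|_\Omega+\|f\|\le\tau/2$, the claim is immediate. Otherwise, dividing by this sum gives $\big|\|f\|_\Omega-\|f\|\big|\le0.36\tau+\tau/12\le\tau/2$.
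\end{proof}

The next proof uses the local strong convexity of the Huber loss, as in \cite{szf}.

\begin{lemma}\label{lem:huber}
Fix $\V$, $\Cset$ and $y\in\Cset$, and draw $\Omega$ as above. With probability at least $1-\delta/(2n)$, every minimizer $v\in\V$ of $\sum_{i\in\Omega}\rho_h(y_i-v_i)$ satisfies $\|v-y\|\le14\tau$.
\end{lemma}

\begin{proof}
The definition of $\V$ gives $\Proj_\V\preceq2X$ and $I-\Proj_\V\preceq2(I-X)\preceq2Q$. Hence $\dim\V\le2r$ and $\|\Proj_\V e_i\|^2\le2\nu$, and $\xi=y-\Proj_\V y$ has norm at most $\sqrt2\tau$. We may assume $\V\ne\{0\}$.

Let $G=\{i:|\xi_i|\le h/2\}$. At most $8\tau^2/h^2$ rows lie outside $G$, so
\[
\sum_{i\notin G}\|\Proj_\V e_i\|^2\le16\nu\tau^2/h^2<0.01 .
\]
For $i\in\Omega$, consider the operators $Y_i=\frac m{|\Omega|}\Proj_\V e_ie_i^\top\Proj_\V$ on $\V$. Their norms are at most $6\mu r/d\le6\cdot10^{-6}/\log(2n/\delta)$. Their sum has mean $I$, and the sum of $\mathbf 1_{i\in G}Y_i$ has mean at least $0.99I$. Apply Lemma~\ref{lem:chernoff} to both sums. Except with probability $4r(\delta/2n)^{1000}\le\delta/(4n)$,
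\[
\|u\|_\Omega^2\le2\|u\|^2\qquad\text{and}\qquad\|u\mathbf 1_G\|_\Omega^2\ge\tfrac12\|u\|^2\qquad\text{for all }u\in\V,
\]
where $u\mathbf 1_G$ is $u$ with the coordinates outside $G$ set to zero. By Lemma~\ref{lem:norm}, except with probability $\delta/(4n)$, we also have $\|[\xi]_h\|_\Omega\le2\tau$.

Take $u\in\V$ with $\|u\|=12\tau$. Then $\|u\|_\infty\le12\sqrt{2\nu}\,\tau\le h/2$. The function $\rho_h$ is convex, and quadratic on $[-h,h]$, so
\[
\rho_h(\xi_i-u_i)-\rho_h(\xi_i)\ge-[\xi_i]_h\,u_i+\tfrac12u_i^2\,\mathbf 1_{i\in G}.
\]
Sum over $\Omega$ and multiply by $m/|\Omega|$. The right side becomes at least $-2\sqrt2\,\tau\|u\|+\frac14\|u\|^2>0$. Thus the loss on the sphere of radius $12\tau$ around $\Proj_\V y$ in $\V$ exceeds the loss at its center. By convexity every minimizer lies inside this sphere, and $\|v-y\|\le12\tau+\sqrt2\tau$.
\end{proof}

\begin{lemma}\label{lem:hard}
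Let $1\le p<K$, $\alpha=1-p/K$ and $\eta>0$. There are vectors $x_1,\dots,x_K$ and $w_1,\dots,w_K$ in the unit ball of $\R^p$ such that
\[
|\langle w_t,x_u\rangle|\le\eta\quad(u<t),\qquad\langle w_t,x_t\rangle\ge c\,\frac{\log(p+1)}{\log K}\min\{1,\sqrt p\,\eta\}^\alpha .
\]
\end{lemma}

\begin{proof}
Put $s=K-p$, $B=\min\{p,s\}$, $\beta=B\eta^2$ and $\ell=K^{-1}\log(1/\beta)$. Then $\beta^{\alpha/2}=e^{-s\ell/2}$. Since $B/p\ge\alpha$ and $\alpha^{\alpha/2}\ge\frac12$, we have $\beta^{\alpha/2}\ge\frac12(\sqrt p\eta)^\alpha$. If $s\ell<60$, decrease $\eta$ until $s\ell=60$, which makes $\beta^{\alpha/2}$ an absolute constant. It therefore suffices to assume $s\ell\ge60$ and to achieve
\[
\langle w_t,x_t\rangle\ge c\,\frac{\log(p+1)}{\log K}\,\beta^{\alpha/2}.
\]

\emph{Case 1: $p\ell<60$.} Here $\beta^{\alpha/2}=\sqrt\beta\,e^{p\ell/2}\le e^{30}\min\{1,\sqrt p\eta\}$. We use the nearly orthogonal vectors of DeVore \cite{devore}. For $p\ge4$, take a prime $q\in[\sqrt p/2,\sqrt p]$ and $K$ distinct polynomials over $\mathbb F_q$ of degree at most $\log K/\log q$. Let $x_t$ be the normalized indicator of the graph of the $t$-th polynomial, viewed in $\R^{q^2}\subseteq\R^p$. Two graphs share at most $\log K/\log q$ points, so
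\[
|\langle x_t,x_u\rangle|\le\chi:=\frac{C\log K}{\sqrt p\,\log(p+1)}\qquad(t\ne u).
\]
For $p<4$ this bound holds with all $x_t=e_1$. Now take $w_t=\min\{1,\eta/\chi\}\,x_t$.

\emph{Case 2: $p\ell\ge60$.} Define
\[
R=e^{p\ell-30}\ge e^{p\ell/2},\qquad\theta=\sqrt{R\beta}=e^{-15}\beta^{\alpha/2},\qquad\Gamma=e^{s\ell/2},\qquad j_*=1+\lfloor16/\ell\rfloor\le p .
\]
We choose pairs $(x,w)$ one at a time. Each has $\|x\|^2\le2$, $\|w\|\le1$ and $\langle w,x\rangle=\theta$, and $|\langle w,x_u\rangle|\le\eta$ for all earlier $x_u$. Once there are $K$ pairs we stop and divide the $x_t$ by $\sqrt2$. Suppose, for a contradiction, that the procedure below never reaches $K$ pairs.

Let $N$ be the current number of pairs, and let $H=\beta I+\sum_{u\le N}x_ux_u^\top$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_p\ge\beta$ and its orthonormal eigenvectors by $v_i$. We keep a counter $f$, initially $0$, write $j=p-f$, and maintain
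\begin{equation}\label{eq:inv}
\lambda_i\ge1\quad(i\le f),\qquad\Psi:=\sum_{i\ge f+2}\log(\lambda_i/\beta)\le N-f .
\end{equation}
The plan is to raise the eigenvalues to $1$ one at a time, while most of the remaining ones stay small and supply the vectors $w$.

\emph{Main stage: $j>j_*$.} Let $J=\{i\ge f+2:\lambda_i\le\Gamma\beta\}$. We have $\Psi\le K-f=s+j$, $j\ge2$ and $j>16/\ell$. Therefore
\[
|J|\ge j-1-\frac{2(s+j)}{s\ell}\ge\frac j2-\frac j8-\frac j{30}\ge\frac j4 .
\]
Let $\mathbf W$ be the span of the $v_i$ with $i\in J$. Choose an extreme point $w$ of the compact convex set
\[
\{w\in\mathbf W:\ \|w\|\le1,\ |\langle w,x_u\rangle|\le\eta\text{ for }u\le N\}.
\]
Either $\|w\|=1$, or at least $|J|$ of the other constraints are tight. In both cases $w^\top Hw\ge\beta/D$, where $D=\max\{1,4B/j\}$. Note that $D\le4p/j$ and $D\le s\ell/4$. Set
\[
x=a+b,\qquad a=\min\big\{1,\sqrt{RD\lambda_{f+1}}\big\}\,v_{f+1},\qquad b=\frac{\theta Hw}{w^\top Hw}\in\mathbf W .
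\]
Then $\langle w,x\rangle=\theta$, $a^\top H^{-1}a\le RD$, $b^\top H^{-1}b\le RD$ and $a^\top H^{-1}b=0$. Moreover $\|b\|^2\le\Gamma\beta RD\le e^{-s\ell/2}s\ell/4\le1$, so $\|x\|^2\le2$. We append $(x,w)$. The new matrix $H'=H+xx^\top$ satisfies
\begin{equation}\label{eq:det}
\det H'\le(1+2RD)\det H\le3RD\det H .
\end{equation}
The compression of $H'$ to the span of $v_1,\dots,v_{f+1}$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_f,\lambda_{f+1}+\|a\|^2)$. By Cauchy interlacing, the top $f+1$ eigenvalues of $H'$ dominate these numbers, taken in decreasing order. There are two kinds of step.
\begin{itemize}
\item If $RD\lambda_{f+1}\ge1$, then $\lambda'_{f+1}\ge1$, and we increase $f$ by one. A rank-one update has $\lambda'_{i+1}\le\lambda_i$, so $\Psi$ does not increase. As $N-f$ is unchanged, \eqref{eq:inv} is preserved.
\item If $RD\lambda_{f+1}<1$, we keep $f$. The product of the top $f+1$ eigenvalues grows by a factor of at least $1+RD$. By \eqref{eq:det}, $\Psi$ grows by at most $\log2$, so \eqref{eq:inv} is preserved. Also $\lambda'_{f+1}\ge\min\{1,(1+RD)\lambda_{f+1}\}\ge R\lambda_{f+1}$.
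\end{itemize}
A run of $k$ steps of the second kind requires $R^k\beta<1$, and hence $k<2K/p$. So at most $3K/p$ steps are made for each value of $j$, and the stage ends with $j=j_*$.

\emph{Final stage: $j=j_*$.} Fix the eigenvector $v=v_{f+1}$, and let $\lambda$ denote the current value of $v^\top Hv$. While $RB\lambda<1$, append
\[
x=\sqrt{RB\lambda}\;v,\qquad w=\frac\eta{\sqrt\lambda}\,v .
\]
Both vectors have norm at most $1$, $\langle w,x\rangle=\theta$, and $\langle w,x_u\rangle^2\le w^\top Hw=\eta^2$ for all earlier $u$. Each step multiplies $\lambda$ and $\det H$ by $1+RB\le3RB$ and leaves the other eigenvalues unchanged. There are at most $2K/p$ such steps.

\emph{Counting.} At the end, $f$ eigenvalues are at least $1$, one is at least $1/(RB)$, and the other $j_*-1\le16/\ell$ are at least $\beta$. Using $\log B\le K$, we get
\[
\log\frac{\det H}{\beta^p}\ge(p-j_*+1)K\ell-\log(RB)\ge Kp\ell-17K-\log R .
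\]
On the other hand, we can add up the increases over the $N\le K-1$ steps. Since $\log B\le p$ and $p^p/p!\le e^p$,
\[
\log\frac{\det H}{\beta^p}\le N\log(3R)+\frac{3K}p\Big(\log B+\sum_{j=1}^p\log\frac{4p}j\Big)\le(K-1)\log R+K\log3+11K .
\]
Together these give $30=p\ell-\log R\le28+\log3$, which is false.
\end{proof}

Finally, we state the two published results used above.

\begin{lemma}[Jiang, Hager and Li \cite{jhl}]\label{lem:gmd}
For any $s_1,\dots,s_K>0$ there is a real upper triangular $K\times K$ matrix with singular values $s_1,\dots,s_K$ whose diagonal entries all equal $(s_1\cdots s_K)^{1/K}$.
\end{lemma}

\begin{lemma}[Tropp \cite{tropp}]\label{lem:chernoff}
Let $Y$ be a finite sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $B$. Let $a$ and $b$ be the smallest and largest eigenvalues of $\mathbb EY$. Then, for $\gamma\in[0,1]$,
\[
\Pr\big(\lambda_{\min}(Y)\le(1-\gamma)a\big)\le k\,e^{-\gamma^2a/(2B)},\qquad\Pr\big(\lambda_{\max}(Y)\ge2b\big)\le k\,e^{-b/(3B)} .
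\]
\end{lemma}

\end{document}
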